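\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Orthogonal subspace based thresholding recovers jointly sparse signals in $\Theta(\kappa^2s)$ iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The OSNST+HT+$f$-FB algorithm of Han, Li and Lu recovers an $s$ row-sparse matrix from multiple measurement vectors by thresholding an orthonormal basis of its iterate. Its convergence theorem involves a condition number that is infinite whenever there are two or more snapshots, and its hypothesis forces more than $0.29N$ measurements in dimension $N$. We remove both restrictions without changing the algorithm. For an $M\times N$ tight or nearly tight frame with any restricted condition number $\kappa$ and $N\ge18\kappa^2M$, the error decays linearly. With $f(k)=k$ it reaches the noise level, or zero for exact data, within $\lceil600\kappa^2s\rceil$ iterations, whatever the rank and temporal correlation of the signal. Hence $O(s\log(eN/s))$ random measurements suffice. An explicit example shows that the order $\kappa^2s$ is optimal. For arbitrary measurement matrices we also prove the original contraction estimate with a finite constant, in a whitened norm.
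\end{abstract}

\section{Introduction}
The multiple measurement vector (MMV) model describes $L$ snapshots taken through one linear system,
\begin{equation}\label{model}
Y=\Phi X+E .
\end{equation}
Here $\Phi\in\mathbb C^{M\times N}$ has rank $M<N$, the unknown $X\in\mathbb C^{N\times L}$ has at most $s$ nonzero rows, and $E\in\mathbb C^{M\times L}$ is noise. Temporal correlation between snapshots makes $X$ ill conditioned, so one wants recovery conditions that do not involve its singular values.

One family of methods for (\ref{model}) extends single vector algorithms. It includes simultaneous orthogonal matching pursuit \cite{TGS} and simultaneous hard thresholding pursuit \cite{BCHJ}. The latter succeeds when a restricted isometry constant is below a fixed threshold. A second family selects indices from a subspace \cite{DE,LBJ,SSMP}. Signal space matching pursuit, for instance, recovers rank $L$ signals with rows in general position in $s$ steps if $\delta_{s+1}<\sqrt L/(\sqrt{s+L/4}+\sqrt{L/4})$. This bound tends to zero with $L/s$, and the constant bound $\delta_{\lfloor7.8s\rfloor}\le0.155$ for longer runs is proved for $L=1$ \cite{SSMP}. The model for results on longer runs is Zhang's theorem \cite{Zhang} that orthogonal matching pursuit (OMP) recovers one vector in $O(\kappa s\log(2\kappa))$ steps, where $\kappa$ is the restricted condition number. Lower bounds for OMP are given in \cite{SGJN}.

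Null space tuning (NST) with hard thresholding (HT) and feedback (FB) is due to Li, Liu and Mi \cite{LLM}. For one vector and support sizes $f(k)$, it converges if $2\gamma^2+\delta^2<1$, where $\gamma$ is the preconditioned restricted isometry constant \cite{HLS}. Han, Li and Lu \cite{HLL} introduced the orthogonal subspace version OSNST+HT+$f$-FB for (\ref{model}). Their main result \cite[Theorem 9]{HLL}, the only guarantee for this algorithm known to us, gives convergence if
\begin{equation}\label{old}
2\alpha^2\gamma_\ell^2+\delta_\ell^2<1,\qquad \ell=s+f(k)+f(k-1),
\end{equation}
where $\alpha$ is the supremum of the condition numbers of all solutions of $\Phi Z=Y$. Condition (\ref{old}) never holds if $L\ge2$, and never holds if $M\le0.29N$ (Remark \ref{vacuous}).

This paper proves three results about the same algorithm. Proposition \ref{general} replaces $2\alpha^2$ by an explicit finite number, for arbitrary $\Phi$. Theorem \ref{main}, the main result, treats the compressive regime. For sufficiently redundant tight frames it allows any restricted isometry constant below one, and gives linear convergence and recovery in $O(\kappa^2s)$ iterations at every rank. Theorem \ref{lower} shows that $\Omega(\kappa^2s)$ iterations can be necessary, in contrast with OMP.

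The difficulty is that the selection rule measures rows in a metric that changes at every step and can have condition number of order $N/M$. Moreover, selected indices may later be discarded. We control both effects with two potentials built from the principal angles between the range of $Y$ and the span of the selected columns.

\section{Orthogonal subspace NST+HT+$f$-FB algorithm}
\subsection{Notations}
As in \cite{HLL}, $\Phi_T$ consists of the columns indexed by $T$, $Z_{(T)}$ consists of the rows indexed by $T$, and $Z_{i\cdot}$ is the $i$-th row. We fix a set $S$ of size $s$ that contains the row support of $X$. We write $\preceq$ for the positive semidefinite order, $t_+=\max(t,0)$, and $\|Z\|_H^2=\tr(ZHZ^*)$ for positive definite $H$. An inequality between the Gram matrices $Z^*Z$ yields the same inequality between the numbers $\|Z\|_H^2$. Logarithms are natural. Following \cite{HLL}, we assume $\operatorname{rank}Y=L$. Put
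\[
J=(\Phi\Phi^*)^{-1},\qquad \mathbb P=I-\Phi^*J\Phi,\qquad \Sigma=(Y^*Y)^{-1/2}.
\]

\subsection{Algorithm framework}
The iteration of \cite{HLL} is shown below without its stopping test. Ties are broken arbitrarily, and $f(0)=0$.

\begin{center}
\begin{tabular}{l}\hline
{\bf Algorithm 1}\quad OSNST+HT+$f$-FB \cite{HLL}\\\hline
Start from $W^0=0$, $T_0=\emptyset$. For $k=1,2,\dots$:\\
\quad $X^k=W^{k-1}+\Phi^*J(Y-\Phi W^{k-1})$;\\
\quad $Q^k=$ an orthonormal basis of the range of $X^k$;\\
\quad $T_k=$ the indices of the $f(k)$ largest $\|Q^k_{i\cdot}\|_2$;\\
\quad $W^k_{(T_k)}=X^k_{(T_k)}+\Phi_{T_k}^\dagger\Phi_{T_k^c}X^k_{(T_k^c)}$, \quad $W^k_{(T_k^c)}=0$.\\\hline
\end{tabular}
\end{center}

Since $\Phi X^k=Y$, the matrix $X^k$ has rank $L$, and the feedback step is the least squares fit $W^k_{(T_k)}=\Phi_{T_k}^\dagger Y$. The decomposition $X^k=\Phi^*JY+\mathbb PW^{k-1}$ is orthogonal. Therefore
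\begin{equation}\label{gram}
\|Q^k_{i\cdot}\|_2=\|X^k_{i\cdot}\|_{G^{-1}},\qquad
G=(X^k)^*X^k=Y^*JY+(W^{k-1})^*\mathbb PW^{k-1}.
\end{equation}
Multiplying $X,Y,E$ on the right by $\Sigma$ multiplies $X^k,W^k$ by $\Sigma$ and preserves every $T_k$. \emph{In the proofs of this section we may therefore assume $Y^*Y=I$.} The iterates are also unchanged when $\Phi,Y,E$ are multiplied by a common nonzero scalar, so hypotheses need only be checked for one such scaling.

\subsection{Convergence analysis}
\begin{definition}
Let $a_\ell,b_\ell$ be the best constants such that
\[
a_\ell\|v\|_2^2\le\|\Phi v\|_2^2\le b_\ell\|v\|_2^2
\]
for all $\ell$-sparse $v$. The restricted condition number is $\kappa_\ell=b_\ell/a_\ell$, and the restricted isometry constant is $\delta_\ell=\max(1-a_\ell,b_\ell-1)$. As in \cite{LLM,HLL}, put $\gamma_\ell=\delta_\ell(J^{1/2}\Phi)$ and $\theta_\ell=\delta_\ell(J\Phi)$.
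\end{definition}

\begin{definition}
The tightness defect $\eta_\ell$ is the least number such that $|u^*(J-I)u|\le\eta_\ell\|u\|_2^2$ for all $u$ in the range of $[\Phi_\Lambda,E]$ and all $|\Lambda|\le\ell$.
\end{definition}
Always $\eta_\ell\le\|J-I\|_2$. In particular $\eta_\ell=0$ for a tight frame scaled so that $\Phi\Phi^*=I$, such as any set of rows of a unitary matrix.

\begin{remark}\label{vacuous}
Let $L\ge2$, and add $tv$ to the first column of a solution of $\Phi Z=Y$, where $0\ne v\in\ker\Phi$. The result is a solution of rank $L$. Its largest singular value tends to infinity with $t$, while its smallest is at most the norm of the second column. Thus $\alpha=\infty$. For every $L$, the identity $\tr(\Phi^*J\Phi)=M$ gives $\gamma_\ell\ge1-M/N$. So (\ref{old}) forces $M/N>1-1/\sqrt2$.
\end{remark}

We first remove $\alpha$ by refining the argument of \cite{HLL}. The benefit of keeping more than $s$ indices is familiar from single vector thresholding \cite{SL}.

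\begin{proposition}\label{general}
Let $f(k)\ge s$, and let $\delta<1$, $\gamma$, $\theta$ be the constants of order $s+f(k)+f(k-1)$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Sigma Y^*JY\Sigma$. Put $\beta=1$ if $L=1$, and $\beta=(\lambda_++\gamma/(1-\delta))/\lambda_-$ otherwise. With $c=\sqrt{1+\beta s/f(k)}$,
\[
\|(X-W^k)\Sigma\|_F\le\frac{c\gamma}{\sqrt{1-\delta^2}}\|(X-W^{k-1})\Sigma\|_F
+\Big(\frac{\sqrt{1+\delta}}{1-\delta}+\frac{c\sqrt{1+\theta}}{\sqrt{1-\delta^2}}\Big)\|E\Sigma\|_F .
\]
If $E=0$, then $\beta\le\frac{(1+\gamma)(1+\delta)}{(1-\gamma)(1-\delta)}$.
\end{proposition}
\begin{proof}
Write $W=W^{k-1}$ and $T=T_k$. Since $\Phi W$ is an orthogonal projection of $Y$, we have $0\preceq W^*\mathbb PW\preceq\gamma W^*W\preceq\frac{\gamma}{1-\delta}I$. By (\ref{gram}), $G$ has condition number at most $\beta$. Hence $\|X^k_{j\cdot}\|_2^2\le\beta\|X^k_{i\cdot}\|_2^2$ for $i\in T$, $j\notin T$.

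Put $Z=X^k-X=\mathbb P(W-X)+\Phi^*JE$. As $|S\setminus T|\le\frac{s}{f(k)}|T\setminus S|$,
\[
\|X_{(T^c)}\|_F\le\|Z_{(S\setminus T)}\|_F+\sqrt{\beta s/f(k)}\,\|Z_{(T\setminus S)}\|_F
\le c\|Z_{(S\cup T)}\|_F\le c\big(\gamma\|X-W\|_F+\sqrt{1+\theta}\|E\|_F\big).
\]
Insert this in the least squares estimate of \cite[Lemma 8]{HLL}, which goes back to \cite{Foucart}:
\[
\|X-W^k\|_F\le\frac{\|X_{(T^c)}\|_F}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|E\|_F .
\]
If $E=0$, the range of $Y$ lies in that of $\Phi_S$, so $\lambda_-\ge(1-\gamma)/(1+\delta)$ and $\lambda_+\le1/(1-\delta)$.
\end{proof}

For $f(k)\ge\beta s$ we have $c^2\le2$, so the single vector condition $2\gamma^2+\delta^2<1$ gives a contraction at every rank. When $M\ll N$, however, $\gamma$ is close to one and a different argument is needed.

For the rest of this section fix $k$, and suppose that $f(j)-f(j-1)\ge d\ge1$ for $1\le j\le k$. Let $a>0$, $b$, $\kappa$, $\eta$ be the constants of an order $\ell\ge s+f(k)+f(k-1)$. Set
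\[
\sigma=\frac1{\kappa(1+2\kappa s/d)},\qquad \tau=\frac1{13\kappa^2s},\qquad \varepsilon=\|E\Sigma\|_F^2,
\]
and assume
\begin{equation}\label{hyp}
N\ge18\kappa^2M,\qquad \eta\le\sqrt\sigma/10,\qquad \|E\Sigma\|_2\le1/2 .
\end{equation}
From $\tr(\Phi^*J\Phi)=M$ we get $(1-\eta)Na\le M\le(1+\eta)Nb$. Also, $\Phi X=Y-E$ has rank $L$. Thus
\begin{equation}\label{small}
\kappa b\le1/16,\qquad 1/b\le2N/M,\qquad L\le s .
\end{equation}

The next four lemmas concern one step, from $(T,W)=(T_j,W^j)$ through $\widetilde X=X^{j+1}$ to $(T',W')=(T_{j+1},W^{j+1})$, with $0\le j<k$. Primes denote quantities after the step. Define
\[
R=Y-\Phi W,\qquad A=I-(1-b)R^*R,\qquad H=A^{-1},
\]
so that $bI\preceq A\preceq I$. Our two nonnegative potentials are
\[
V=\|R\|_H^2=\frac{\tr H-L}{1-b},\qquad F=\log\det H .
\]
Traces of inverses and log-determinants are classical potentials in optimal design and spectral sparsification; see, e.g., \cite{BSS}. The matrix $A$ is chosen to match the metric of the algorithm.

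\begin{lemma}\label{metric}
If $i\in T'$ and $i'\notin T'$, then $\|\widetilde X_{i'\cdot}\|_H^2\le2\kappa\|\widetilde X_{i\cdot}\|_H^2$.
\end{lemma}
\begin{proof}
Let $C=(\Phi W)^*\Phi W=I-R^*R$. Then $A=bI+(1-b)C$ and $C\preceq bW^*W\preceq\kappa C$. By (\ref{gram}), $G=W^*W+Y^*JY-(\Phi W)^*J\Phi W$. Hence
\[
A-\eta b(I+C)\preceq bG\preceq(\kappa-1)C+A+\eta b(I+C).
\]
Since $C\preceq A$ and $b(I+C)\preceq A$, this gives $(1-\eta)A\preceq bG\preceq(\kappa+\eta)A$. The selection rule and $(\kappa+\eta)/(1-\eta)\le2\kappa$ finish the proof.
\end{proof}

Let $B=T'\setminus T$, $D=T\setminus T'$ and $\Gamma=S\setminus T$ be the entering, discarded and missing indices. Note that $|B|\ge|D|+d$. Put $g=\Phi^*R$, which vanishes on $T$, and
\[
p_+=\|g_{(B)}\|_H,\qquad p_-=\|W_{(D)}\|_H,\qquad z=(1-b)p_+^2/b .
\]
The next proof starts from a matrix form of the comparison used for replacement steps in \cite{JTD}.

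\begin{lemma}\label{exchange}
We have $V'\le V-p_+^2/b+p_-^2$. If $p_-^2\le4\kappa p_+^2$, then $F'\le F-(1-8\kappa b)\log(1+z)$.
\end{lemma}
\begin{proof}
Let $\Delta$ equal $g/b$ on the rows $B$, $-W$ on the rows $D$, and zero elsewhere. Then $W+\Delta$ is supported on $T'$. By least squares optimality and $g_{(D)}=0$,
\[
R'^*R'\preceq(R-\Phi\Delta)^*(R-\Phi\Delta)\preceq R^*R-b^{-1}g_{(B)}^*g_{(B)}+bW_{(D)}^*W_{(D)} .
\]
Put $Z_+=\frac{1-b}{b}g_{(B)}^*g_{(B)}$, $Z_-=(1-b)bW_{(D)}^*W_{(D)}$, $A_1=A+Z_+$ and $A_2=A'+Z_-$. The last display, together with $g_{(B)}^*g_{(B)}\preceq bR^*R$ and $bW^*W\preceq\kappa I$, gives
\[
A\preceq A_1\preceq A_2,\qquad A_1\preceq I,\qquad bI\preceq A'\preceq A_2\preceq(1+\kappa)I\preceq b^{-1}I .
\]
The matrices in square brackets below are positive semidefinite, so
\begin{align*}
\tr A^{-1}-\tr A_1^{-1}&=\tr\big(A_1^{-1}[A_1^{1/2}HA_1^{1/2}-I]\big)\ge\tr(HZ_+)=z,\\
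\tr A'^{-1}-\tr A_2^{-1}&=\tr\big(A'^{-1}[I-A'^{1/2}A_2^{-1}A'^{1/2}]\big)\le b^{-1}\tr(A_2^{-1}Z_-)\le(1-b)p_-^2 .
\end{align*}
As $\tr A_2^{-1}\le\tr A_1^{-1}$, the first claim follows.

Similarly, $F-F'\ge P_1-P_2$, where $P_1=\log\det(HA_1)$ and $P_2=-\log\det(A_2^{-1}A')$. The eigenvalues of $HZ_+$ lie in $[0,1/b-1]$ and sum to $z$. Hence $P_1\ge\log(1+z)$, and concavity of $\log(1+t)$ on this interval also gives $P_1\ge p_+^2\log(1/b)$. The eigenvalues of $A_2^{-1}Z_-$ lie in $[0,1-b^2]$ and sum to at most $(1-b)bp_-^2$. By convexity of $-\log(1-t)$,
\[
P_2\le\frac{2\log(1/b)}{1-b^2}(1-b)bp_-^2\le8\kappa b\,p_+^2\log(1/b)\le8\kappa bP_1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{progress}
Always $V'\le1.01V$. If $V>4\varepsilon$, then
\[
V'\le(1-\sigma/6)V,\qquad F'\le F-(1-8\kappa b)\log(1+z),\qquad z\ge\tau V,
\]
and $\|g_{i\cdot}\|_H^2\le5\kappa^2az$ for all $i\in\Gamma$.
\end{lemma}
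\begin{proof}
Write $\widetilde X=W+g+m$ with $m=\Phi^*(J-I)R$, and let $\Lambda=S\cup T\cup T'$. The range of $[\Phi_\Lambda,E]$ contains that of $R$, and the compression of $J-I$ to it has norm at most $\eta$. Thus $\|m_{(\Lambda)}v\|_2\le\eta\sqrt b\|Rv\|_2$ for all $v$, and
\[
\|m_{(\Lambda)}\|_H\le\nu:=\eta\sqrt{bV}.
\]
We have $\widetilde X=g+m$ off $T$ and $\widetilde X=W+m$ on $T$. So $\|\widetilde X_{(B)}\|_H\le p_++\nu$. Lemma \ref{metric} and $|D|<|B|$ now give
\begin{equation}\label{rows}
p_-\le\sqrt{2\kappa}(p_++2\nu),\qquad \|g_{i\cdot}\|_H\le\sqrt{2\kappa}(p_++2\nu)\quad(i\in\Gamma).
\end{equation}
In particular $p_-^2\le4\kappa p_+^2+16\kappa\nu^2$. By Lemma \ref{exchange} and (\ref{small}), $V'\le(1+16\kappa b\eta^2)V\le1.01V$.

Now let $V>4\varepsilon$, and let $\Pi$ be the orthogonal projection onto the range of $\Phi_{S\cup T}$. Since $(I-\Pi)R=(I-\Pi)E$,
\[
g_{(\Gamma)}^*g_{(\Gamma)}=R^*\Phi_{S\cup T}\Phi_{S\cup T}^*R\succeq aR^*\Pi R\succeq a(R^*R-E^*E).
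\]
Also $\|E\|_H^2=\varepsilon+\tr((H-I)E^*E)\le\varepsilon+V/4$. Hence $\|g_{(\Gamma)}\|_H^2\ge aV/2$.

Every index of $\Gamma$ lies in $B$ or outside $T'$. By Lemma \ref{metric} and $|B|\ge d$,
\[
\|\widetilde X_{(\Gamma)}\|_H^2\le(1+2\kappa s/d)\|\widetilde X_{(B)}\|_H^2=(\kappa\sigma)^{-1}\|\widetilde X_{(B)}\|_H^2 .
\]
Using $\kappa\sigma\le1$ and $\nu\le\sqrt{\sigma bV}/10$, we obtain
\[
p_+\ge\sqrt{\sigma bV/2}-2\nu\ge\tfrac12\sqrt{\sigma bV}\ge5\nu .
\]
So the squares of both quantities in (\ref{rows}) are at most $4\kappa p_+^2\le5\kappa^2az$. Lemma \ref{exchange} gives the bound on $F'$, and also $V'\le V-\frac34p_+^2/b\le(1-3\sigma/16)V$. Finally $z\ge\frac{15}{64}\sigma V\ge\tau V$, because $\sigma\ge1/(3\kappa^2s)$.
\end{proof}

A contraction alone does not give a stopping time independent of the signal. For that we bound $F$ by a function of the gain $z$ that does not depend on the current support.

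\begin{lemma}\label{profile}
There is a nondecreasing $\Psi:(0,\infty)\to[0,\infty)$, the same for all steps, such that
\[
\int_0^\infty\Psi(t)\,t^{-2}\,dt\le179\kappa^2s,\qquad\text{and}\qquad F\le\Psi(z)\ \text{ whenever }V>4\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $\xi_i=\sqrt a\|X_{i\cdot}\|_2$ and
\[
\Psi(t)=\sum_{i\in S}\big(9\kappa\xi_i\sqrt t-\xi_i^2/2\big)_++5\varepsilon\,\mathbf 1_{\{t>4\tau\varepsilon\}} .
\]
For $u,v>0$ one has $\int_0^\infty(u\sqrt t-v)_+t^{-2}dt=u^2/v$. So the integral is at most $162\kappa^2s+5/(4\tau)\le179\kappa^2s$.

Let $V>4\varepsilon$ and $U=\tr(H^{1/2}R^*R)$. Let $h_1,\dots,h_L\ge1$ be the eigenvalues of $H$. Since $R^*R\succeq I-H^{-1}$, we have $U\ge\sum_r(h_r^{1/2}-h_r^{-1/2})$. Hence $U\ge F$ and $U\ge\tr(H^{1/2}-I)$. Also $U\ge\|R\|_F^2$. By the Cauchy--Schwarz inequality,
\[
|\tr(H^{1/2}R^*E)|\le\sqrt{U\tr(H^{1/2}E^*E)}\le\sqrt{U(\varepsilon+U/4)}\le U/2+\varepsilon .
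\]
Now $R^*R=R^*Y=g^*X+R^*E$, so Lemma \ref{progress} yields
\[
U\le2\sum_{i\in\Gamma}\|g_{i\cdot}\|_H\|X_{i\cdot}\|_2+2\varepsilon\le2\sqrt5\,\kappa\sqrt z\sum_{i\in\Gamma}\xi_i+2\varepsilon .
\]
In the other direction,
\[
\sum_{i\in\Gamma}\xi_i^2\le a\|X-W\|_F^2\le\|R-E\|_F^2\le2U+2\varepsilon .
\]
Apply the first bound to $2U$ and the second to $-U$ to get
\[
F\le2U-U\le\sum_{i\in\Gamma}\big(4\sqrt5\,\kappa\xi_i\sqrt z-\xi_i^2/2\big)+5\varepsilon .
\]
This is at most $\Psi(z)$, because $z\ge\tau V>4\tau\varepsilon$.
\end{proof}

\begin{theorem}\label{main}
Let $Y=\Phi X+E$ have rank $L$, with $X$ being $s$ row-sparse. Let $f$ have increments at least $d\ge1$, and suppose that (\ref{hyp}) holds at an order $\ell\ge s+f(k)+f(k-1)$. Then Algorithm 1 satisfies
\begin{equation}\label{bound}
\sqrt a\,\|(X-W^k)\Sigma\|_F\le\sqrt{2LN/M}\,(1-\sigma/6)^{k/2}+4\|E\Sigma\|_F .
\end{equation}
The first term on the right can be deleted in each of the following cases:
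\begin{enumerate}
\item[(i)] $k\ge600\kappa^2s+2L\log\log(2N/M)$;
\item[(ii)] $f(j)=j$ for all $j$, and $k\ge600\kappa^2s$.
\end{enumerate}
In these cases $W^k=X$ if $E=0$.
\end{theorem}
\begin{proof}
Write $V_j,F_j$ for the potentials at $W^j$, and $z_j$ for the gain of the step from $W^j$. Then $V_0=L/b$ and $F_0=L\log(1/b)$. By Lemma \ref{progress}, once $V_j\le4\varepsilon$, all later values up to $V_k$ are at most $5\varepsilon$. Until then, $V_j$ contracts by the factor $1-\sigma/6$. Since $\sqrt a\|X-W^k\|_F\le\sqrt{V_k}+\sqrt\varepsilon$, this proves (\ref{bound}).

For the second claim it suffices to rule out that $V_j>4\varepsilon$ for all $j<k$. Assume this holds. Then $z_j>0$ and
\begin{equation}\label{descent}
F_j-F_{j+1}\ge\tfrac12\log(1+z_j)\ge\tfrac13\min(z_j,1)\qquad(j<k).
\end{equation}

\emph{Steps with small gain.} Let $\mathcal I=\{j<k:z_j\le1\}$. Given $t>0$, let $j_0$ be the first $j\in\mathcal I$ with $z_j\le t$, if there is one. By (\ref{descent}) and Lemma \ref{profile},
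\[
\sum_{j\in\mathcal I}z_j\mathbf 1_{\{z_j\le t\}}\le3F_{j_0}\le3\Psi(t).
\]
If there is none, the left side is zero. Integrate against $t^{-2}dt$. Each $j\in\mathcal I$ contributes exactly one, so $|\mathcal I|\le537\kappa^2s$.

\emph{Initial steps in case (i).} By Jensen's inequality, $V_j\ge L(e^{F_j/L}-1)$. As $\tau L\le1$, it follows that $1+z_j\ge\tau Le^{F_j/L}$. With $F_*=L\log(1/(\tau L))\in[0,1/\tau]$, inequality (\ref{descent}) gives
\[
F_{j+1}-F_*\le\Big(1-\frac1{2L}\Big)(F_j-F_*).
\]
For $k_0=\lceil2L\log\log(2N/M)\rceil$ we obtain $F_{k_0}\le F_*+L\le14\kappa^2s$.

\emph{Initial steps in case (ii).} For $j<L$, the matrix $W^j$ has rank at most $j$. On its kernel $R^*R=I$ and $A=bI$. Thus $V_j\ge(L-j)/b$ and $z_j\ge\tau(L-j)/b$. Take $k_0=L$, and sum the bound on $F'$ from Lemma \ref{progress}:
\[
F_{k_0}\le L\log\frac1b-(1-8\kappa b)\log\frac{\tau^LL!}{b^L}
\le8\kappa Lb\log\frac1b+\frac1\tau\le16\kappa^2s .
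\]
Here we used $\tau^{-L}/L!\le e^{1/\tau}$ and $b\log(1/b)\le1/e$.

In both cases $k_0\le k$, and by (\ref{descent}) at most $48\kappa^2s$ indices $j\ge k_0$ have $z_j>1$. Therefore $k\le k_0+585\kappa^2s$, which contradicts the assumption on $k$.
\end{proof}

In particular, fix any $\delta<1$, and put $\kappa_0=(1+\delta)/(1-\delta)$ and $k=\lceil600\kappa_0^2s\rceil$. Let $\Phi$ be a tight frame with $\delta_{s+2k}\le\delta$ and $N\ge18\kappa_0^2M$. Then Algorithm 1 with $f(j)=j$ recovers every $s$ row-sparse matrix of full column rank from exact data within $k$ steps. It does not need to know $s$.

We note the limits of Theorem \ref{main}. Its constants are not optimized, and it does not cover the $300\times1000$ experiments of \cite{HLL}. Its hypotheses on $\Phi$ hold uniformly in $L$ but do not weaken as $L$ grows. Noise is measured after whitening. In the unweighted norm, cases (i) and (ii) give $\|X-W^k\|_F\le4a^{-1/2}\operatorname{cond}(Y)\|E\|_F$.

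\section{Examples}
\subsection{Random measurements}
\begin{corollary}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\Phi$ have independent $\mathcal N(0,1/N)$ entries, with $C_0s\log(eN/s)\le M\le N/C_0$, and let $f(j)=j$. With probability at least $1-4e^{-c_0M}$, Algorithm 1 applied to $(J^{1/2}\Phi,J^{1/2}\Phi X)$ recovers every $s$ row-sparse $X$ of full column rank within $2400s$ iterations. If also $N\ge C_0sM$, the same holds for the input $(\Phi,\Phi X)$.
\end{corollary}
\begin{proof}
Take $\ell=4801s$. By \cite[Theorems 9.2 and 9.26]{FR}, with the stated probability $\delta_\ell(\sqrt{N/M}\,\Phi)\le1/10$ and all $M$ singular values of $\Phi$ lie within $2\sqrt{M/N}$ of one. For large $C_0$, both $\Phi$ and the tight frame $J^{1/2}\Phi$ then have $\kappa_\ell\le2$, and $\|J-I\|_2\le5\sqrt{M/N}$. Since $\sigma\ge1/(12s)$, condition (\ref{hyp}) holds in both situations. Apply Theorem \ref{main}(ii).
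\end{proof}

\subsection{A matching lower bound}
The next example shows that the bound in Theorem \ref{main}(ii), which is uniform in $L$, has the right order in both $s$ and $\kappa$.

\begin{theorem}\label{lower}
Let $q\ge100$, $s\ge2000q$ and $\ell\ge1$ be integers. There are $\Phi$ with $\Phi\Phi^*=I$, $\kappa_\ell\le22q$ and $N\ge18\kappa_\ell^2M$, and an $s$ row-sparse $X$ of rank $L=q$, such that Algorithm 1 with $f(j)=j$ and $Y=\Phi X$ satisfies
\[
T_k\cap S=\emptyset\qquad\text{for all }k\le q^2s/4000 .
\]
\end{theorem}
\begin{proof}
Each snapshot will have its own false columns, called decoys. They are arranged so that $G^{-1}$ favors one snapshot at a time.

\emph{One block.} Let $\rho=q^{-1/2}$ and $n=\lfloor s/2000\rfloor\ge q$. Take a space with an orthonormal basis consisting of $e_1,e_2,e_3$ and three families $\mathcal A,\mathcal B,\mathcal C$ of sizes $4n$, $qn$, $n$. Let $e_{\mathcal A},e_{\mathcal B},e_{\mathcal C}$ be the sums of the families, normalized to unit length. Put
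\[
y=e_{\mathcal A}+\rho e_1+e_{\mathcal B}+e_2+e_3,\qquad
v_1=\rho(e_{\mathcal A}+e_1),\qquad v_2=e_{\mathcal C}+\rho e_2,\qquad u=\rho y .
\]
The decoys are $v_1,v_2$ and the members of the three families. Let $\Xi$ be the square matrix whose columns are the decoys and $u$. Then $\|\Xi\|_2^2\le1+\|v_1\|_2^2+\|v_2\|_2^2+\|u\|_2^2\le3$. Moreover,
\[
e_1=v_1/\rho-e_{\mathcal A},\quad e_2=(v_2-e_{\mathcal C})/\rho,\quad
e_3=(u-v_2+e_{\mathcal C})/\rho-v_1-(1-\rho)e_{\mathcal A}-e_{\mathcal B},
\]
so $\|\Xi^{-1}\|_2^2\le1+(q+1)+2q+(3q+3)\le7q$.

\emph{The frame.} Take $q$ mutually orthogonal copies of the block, with vectors $y_j,u_j$ in copy $j$. Add orthogonal vectors $u_{q+1},\dots,u_s$ of length $\rho$ in new coordinates. Let $\mathcal F$ be the unitary $s\times s$ Fourier matrix. The columns of $\Phi_0$ are all the decoys and the $s$ columns of $[u_1,\dots,u_s]\mathcal F^*$. The latter are indexed by $S$. The squared singular values of $\Phi_0$ lie in $[1/(7q),3]$.

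Pad $\Phi_0$ with zero rows to a large odd prime height $M$, and put $\mu=1/M$. Let $\Omega$ have the $M^2$ columns
\[
\big(M^{-1/2}\exp(2\pi\mathrm i(ht^2+h't)/M)\big)_{t=0}^{M-1},\qquad 0\le h,h'<M .
\]
They form $M$ orthonormal bases. By the Gauss sum formula, distinct columns have inner products of modulus at most $M^{-1/2}$. Set
\[
\Phi=\sqrt\mu\,\big[\Phi_0,\ (I-\mu\Phi_0\Phi_0^*)^{1/2}\Omega\big].
\]
Then $\Phi\Phi^*=I$ and $N\ge M^2$. Let $M\to\infty$ with $q,s,\ell$ fixed. The Gram matrix of any $\ell$ columns of $\mu^{-1/2}\Phi$ is uniformly within $o(1)$ of the direct sum of an identity and a principal submatrix of $\Phi_0^*\Phi_0$. So $\kappa_\ell\le22q$ and $N\ge18\kappa_\ell^2M$ for large $M$. Let $X_{(S)}$ consist of the first $q$ columns of $\mathcal F/\rho$. Then $Y=\sqrt\mu\,[y_1,\dots,y_q]$.

\emph{Scores.} Suppose only decoys have been selected. The least squares problem splits over the copies. Let $w_j$ and $r_j$ be the coefficient vector and the residual of the fit of $y_j$. Then $G$ is diagonal, with entries $G_j=\|w_j\|_2^2+\mu\|r_j\|_2^2$. For an unselected column $\sqrt\mu\,\varphi$, the squared row norm of $Q$ is $\mu^2$ times its \emph{score}
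\[
\sum_{j=1}^q|\langle\varphi,r_j\rangle|^2/G_j .
\]
Within one copy, the unselected decoys are thus ranked by the moduli of their correlations with $r$. These are as follows.
\begin{itemize}
\item While $v_1$ is unselected, its correlation is $\rho(1+\rho)$, and the members of $\mathcal A$ have correlation $(4n)^{-1/2}$ as long as none of them is selected. Once $v_1$ is selected and a fraction $t$ of $\mathcal A$ is unselected, its coefficient is $c_1=\frac{t+\rho}{\rho(1+t)}\ge1$. The selected members of $\mathcal A$ then have coefficient, and the others have correlation, $\frac{1-\rho}{(1+t)\sqrt{4n}}$.
\item The members of $\mathcal B$ have coefficient or correlation $(qn)^{-1/2}$.
\item While $v_2$ and all of $\mathcal C$ are unselected, their correlations are $\rho$ and $0$. Once $v_2$ is selected and a fraction $t'$ of $\mathcal C$ is unselected, its coefficient is $c_2=\rho/(t'+\rho^2)$. The members of $\mathcal C$ then have coefficient or correlation $-c_2/\sqrt n$.
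\end{itemize}
Comparing these numbers shows that each copy offers its decoys in the order $v_1,v_2,\mathcal A,\mathcal B,\mathcal C$. Along this order there are finitely many states, and all selected coefficients are nonzero and independent of $M$. So the selected rows of $Q$ have squared norms bounded away from zero, while the others have squared norms $O(\mu)$. For large $M$ nothing is discarded, and each step adds one column of largest score.

Call a copy \emph{resting} if exactly $v_1,v_2$ are selected, and \emph{finished} if all its decoys are. We compute the limit as $\mu\to0$ of the best score in a copy. While $\mathcal A$ is being offered, it is $(1-\rho)^2/(4n\psi(t))$, where
\[
\psi(t)=q(t+\rho)^2+(1-t)(1-\rho)^2+(1+t)^2\rho^2/(1+\rho^2)^2 .
\]
The resting value $\pi_0$, attained at $t=1$, satisfies $1/(7qn)<\pi_0<1/(4qn)$. Every other nonempty unfinished state has a strictly larger limit:
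\begin{itemize}
\item With only $v_1$ selected, it is $\rho^2/c_1^2\ge q^{-2}\ge1/(qn)$.
\item For $0<t<1$, it exceeds $\pi_0$ because $\psi'\ge2q\rho-1>0$.
\item While $\mathcal B$ is offered, $\|w\|_2^2\le3$, so it is at least $1/(3qn)$.
\item While $\mathcal C$ is offered, $\|w\|_2^2\le3+2c_2^2$ and $c_2\ge\rho/(1+\rho^2)$, so it is at least $1/(n(3c_2^{-2}+2))>1/(4qn)$.
\end{itemize}
Also $G_j\ge1$ in every nonempty state, and $G_j\ge q/4$ if the copy has only $v_1$, is resting, or is finished.

\emph{The trajectory.} A column indexed by $S$ has $|\langle\varphi,r_j\rangle|^2=\rho^2\|r_j\|_2^4/s\le17/(qs)$. The columns coming from $\Omega$ have squared correlations $O(1/M)$, and so obey the same bound for large $M$. Every column other than a decoy therefore has score at most
\begin{equation}\label{true}
\frac{17}{qs}\sum_{j=1}^qG_j^{-1}.
\end{equation}
If some copy is empty, its $v_1$ has score at least $1/(q\mu\|y\|_2^2)$. This exceeds the bounded scores in nonempty copies. It also exceeds (\ref{true}), which is at most $17/(s\mu\|y\|_2^2)$. So the first $q$ steps select $v_1$ in every copy.

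After that, as long as at most one copy has $G_j<q/4$, the bound (\ref{true}) is at most $85/(qs)<1/(7qn)$. A decoy is then selected whenever one remains. By the comparison with $\pi_0$, the next $q$ steps bring every copy to rest. From then on, a copy that leaves the resting state is finished before another one leaves it. This maintains the condition on the $G_j$. By induction, all decoys are selected before any other column. There are more than $q^2n\ge q^2s/4000$ of them.
\end{proof}

Since $\ell$ is arbitrary, it can be taken so large that Theorem \ref{main}(ii) applies to this example. The worst-case number of iterations with $f(j)=j$, over all ranks, is therefore of order $\kappa^2s$ when $\kappa$ and $s/\kappa$ are large.

\end{document}
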